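\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\qm}{\mathcal{M}}
\newcommand{\pisa}{\pi(S_A)}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}

\title[The Positivstellensatz for Projected Spectrahedra]{An Elementary Proof
of the Positivstellensatz for Projections of Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A projected spectrahedron consists of the points $x$ for which a linear matrix
inequality $A(x,y)\succeq 0$ can be solved for $y$.
Kellner's semidefinite hierarchy for containment of such a set in a
spectrahedron rests on a Positivstellensatz for matrix polynomials, which he
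deduced from the theorem of Hol and Scherer.
We give a short direct proof: complete a square at each point of a cube, and
average the resulting identities with Bernstein polynomials.
Beyond calculus and linear algebra, we need only the separation of convex sets
in finite dimension.
The same argument proves the theorems of Hol--Scherer and Putinar.
\end{abstract}

\maketitle

\section{Introduction}

A set lies in the spectrahedron $\{x \mid B(x)\succeq 0\}$ exactly when the
pencil $B$ is positive semidefinite on it.
Sum of squares representations of matrix polynomials therefore certify
containment.
When the inner set is the projection of a spectrahedron, one would like these
certificates to be free of the variables that are projected away.
Gouveia and Netzer found such certificates for scalar
polynomials~\cite[Theorem~5.1]{GN}, using Jacobi's representation
theorem~\cite{Ja}.
Kellner extended their result to matrix polynomials~\cite[Theorem~5.7]{Ke} and
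obtained a convergent hierarchy of semidefinite containment criteria.
Klep and Nie later treated the case in which both sets are
projections~\cite{KN}.

Kellner's proof handles affine polynomials by semidefinite duality and then
invokes the Positivstellensatz of Hol and Scherer~\cite{SH}, which carries the
difficulty.
The latter has been proved in two ways.
The original proof adapts a method of Schweighofer~\cite{Sw}, streamlined in
the scalar case by Averkov~\cite{Av}.
There one subtracts a penalty polynomial of high degree to gain positivity on
a larger, simpler set, and then applies P\'olya's theorem or its matrix
version.
The second way is functional analytic.
Klep and Schweighofer~\cite{KS} use separation in infinite dimension, the
Krein--Milman theorem, the GNS construction and the spectral theorem, and
Cimpri\v{c}~\cite{Ci} uses an abstract Positivstellensatz for $*$-algebras.
Recent proofs of the scalar case, Putinar's theorem~\cite{Pu}, aim at degree
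bounds.
They start from an effective Positivstellensatz on the cube~\cite{HVZ} or from
the Krivine--Stengle theorem~\cite{ZG}.

In this paper we prove Kellner's theorem, under his hypotheses, without any of
these tools.
No other Positivstellensatz is used, and the size of the matrices plays no
role.
We do not pursue degree bounds.
The contributions are as follows.

\begin{enumerate}
\item
We prove a pointwise criterion for membership in an Archimedean module
(Theorem~\ref{thm:pointwise}) by means of two identities.
Completing a square puts $F+c|x-\xi|^2I$ into the module, for every point $\xi$
of a cube.
Averaging over $\xi$ replaces $|x-\xi|^2$ by a variance, which can be made as
small as we please.
\item
Separating hyperplanes verify the criterion for projected spectrahedra.
This gives Kellner's Positivstellensatz (Theorem~\ref{thm:main}).
\item
The theorem of Hol and Scherer follows from the criterion in a few lines
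(Corollary~\ref{cor:hs}).
\end{enumerate}

The statements are known; for quadratic modules, Theorem~\ref{thm:pointwise}
is a reformulation of~\cite[Theorem~13]{KS}.
Comparing a function with paraboloids and then averaging is the idea of the
Bernstein--Korovkin proof of the Weierstrass approximation
theorem~\cite{Be,Ko}.
What we add, and have not seen elsewhere, is to run that argument inside the
module, with certificates in place of pointwise inequalities.
The three auxiliary lemmas are standard.
We credit them where they occur and prove them in full.

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:pointwise}
proves the criterion, and Section~\ref{sec:proj} applies it.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of~\cite{Ke}.
Write $[d]=\{1,\ldots,d\}$, $x=(x_1,\ldots,x_d)$, $y=(y_1,\ldots,y_m)$ and
$|x|^2=\sum_i x_i^2$.
The symmetric $k\times k$ matrices over $\R$ and over $\R[x]$ form the spaces
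$\sym^k$ and $\sym^k[x]$.
Throughout, $l$ is a positive integer and $I$ is the $l\times l$ identity
matrix.
A \emph{linear pencil}
\[
  A(x,y)=A_0+\sum_{i=1}^d x_iA_i+\sum_{j=1}^m y_jA'_j ,
  \qquad A_i,A'_j\in\sym^k ,
\]
defines the \emph{spectrahedron} $S_A=\{(x,y)\mid A(x,y)\succeq 0\}$ and its
projection
\[
  \pisa=\{x\in\R^d\mid \exists y\in\R^m:\ A(x,y)\succeq 0\} ,
\]
a convex set that need not be closed.
The pencil is \emph{strictly feasible} if it is positive definite at some
point.

\subsection{Quadratic Modules}

Let $\Sigma^k[x]$ be the set of \emph{sos-matrices} $UU^T$, where $U$ is a
matrix over $\R[x]$ with $k$ rows.
If $S=(S_{ij})_{i,j=1}^l$ consists of $k\times k$ blocks and $X$ is a
$k\times k$ matrix, put
$\langle S,X\rangle_l=(\langle S_{ij},X\rangle)_{i,j=1}^l$, where
$\langle\cdot,\cdot\rangle$ is the trace inner product.
In particular,
\begin{equation}\label{eq:kron}
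  \langle I\otimes Z,X\rangle_l=\langle Z,X\rangle I
  \qquad (Z\in\sym^k).
\end{equation}
The quadratic modules of a matrix polynomial $G\in\sym^k[x]$ and of the
projection $\pisa$ are
\begin{align*}
  \qm^l(G)&=\{S_0+\langle S,G\rangle_l\},\\
  \qm^l(\pi A)&=\{S_0+\langle S,A(x,0)\rangle_l \mid
     \langle S,A'_j\rangle_l=0\ \ \forall j\in[m]\},
\end{align*}
where $S_0$ ranges over $\Sigma^l[x]$ and $S$ over $\Sigma^{kl}[x]$.
Since $\langle S,X\rangle_l$ is $\R[x]$-linear in $S$, both sets satisfy
\begin{equation}\label{eq:module}
  \qm+\qm\subseteq\qm,\qquad p^2\qm\subseteq\qm,\qquad H^2\in\qm
\end{equation}
for all $p\in\R[x]$ and $H\in\sym^l[x]$.
Any $\qm\subseteq\sym^l[x]$ satisfying~\eqref{eq:module} is a convex cone
containing the constant positive semidefinite matrices.
It is \emph{Archimedean} if $(N-|x|^2)I\in\qm$ for some $N>0$.

\subsection{The Coefficient Norm}

For a scalar or matrix polynomial $H=\sum_\alpha H_\alpha x^\alpha$, let
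$\|H\|$ be the sum of the spectral norms of the coefficients $H_\alpha$.
Then $\|pH\|\le\|p\|\,\|H\|$ for $p\in\R[x]$.
In spaces of polynomials, limits, closures and interiors refer to this norm.
If $\qm+\qm\subseteq\qm$, then
\begin{equation}\label{eq:absorb}
  \cl\qm+\inter\qm\subseteq\inter\qm .
\end{equation}
Indeed, if $\qm\ni H_r\to H$ and $E\in\inter\qm$, then
$H+E=H_r+(E+H-H_r)\in\qm$ for large $r$.
So the left-hand side, which is open, lies in $\qm$.

\section{A Pointwise Criterion for Membership in a Module}
\label{sec:pointwise}

\begin{thm}\label{thm:pointwise}
Let $\qm\subseteq\sym^l[x]$ satisfy~\eqref{eq:module} and contain $(1-x_i^2)I$
for all $i\in[d]$.
Let $F\in\sym^l[x]$.
If for every $\xi\in[-1,1]^d$ there is some $P\in\qm$ with
$F(\xi)\succ P(\xi)$, then $F\in\qm$.
\end{thm}

We prepare the proof with two lemmas.
The first is the usual coefficient bound in an Archimedean module;
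see~\cite[Lemma~6]{Av} and~\cite[Lemma~3.1]{ZG} for scalar versions.

\begin{lemma}\label{lem:interior}
Let $\qm$ be as in Theorem~\ref{thm:pointwise}.
Then $\|H\|I+H\in\qm$ for all $H\in\sym^l[x]$.
Hence $\inter\qm$ contains every constant positive definite matrix.
\end{lemma}

\begin{proof}
By induction on the degree, the identity
$1-(ux_i)^2=(1-u^2)+u^2(1-x_i^2)$ gives $(1-u^2)I\in\qm$ for every monomial
$u=x^\alpha$.
If $D\in\sym^l$ and $\|D\|=1$, then $I-D^2\succeq0$, so
\[
  2(I+uD)=(uI+D)^2+(1-u^2)I+(I-D^2)\in\qm .
\]
Scaling and summing over the terms of $H$ proves the first claim.
If $C\succ0$ and $\|H\|$ is less than the smallest eigenvalue of $C$, then
$C+H=(C-\|H\|I)+(\|H\|I+H)\in\qm$.
\end{proof}

For $n\ge1$ consider the grid $\Gamma_n\subseteq[-1,1]^d$ of points $\xi$ with
$\xi_i=-1+2j_i/n$ and $j_i\in\{0,\ldots,n\}$.
Its \emph{Bernstein polynomials} are
\[
  b_\xi(x)=\prod_{i=1}^d\binom{n}{j_i}
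  \Big(\frac{1+x_i}{2}\Big)^{j_i}\Big(\frac{1-x_i}{2}\Big)^{n-j_i},
  \qquad \xi\in\Gamma_n .
\]
Part~(1) of the next lemma is Bernstein's computation~\cite{Be}.
Part~(2) is the square root argument familiar from Banach algebras.
For related ways of admitting products into a quadratic module up to a small
error, see~\cite{SS} and~\cite[Section~5]{ZG}.

\begin{lemma}\label{lem:bernstein}
\
\begin{enumerate}
\item
$\sum_{\xi\in\Gamma_n}b_\xi=1$ and
$\sum_{\xi\in\Gamma_n}b_\xi\,|x-\xi|^2=(d-|x|^2)/n$.
\item
Each $b_\xi$ is a limit of squares of polynomials.
\end{enumerate}
\end{lemma}

\begin{proof}
(1):
It suffices to check this for $x\in[-1,1]^d$.
Let $Y_1,\ldots,Y_d$ be independent, where $Y_i$ is the average of $n$
independent random signs of mean $x_i$.
Then $Y=\xi$ with probability $b_\xi(x)$, and $Y_i$ has mean $x_i$ and
variance $(1-x_i^2)/n$.

(2):
The binomial series $q=\sqrt{1-t}=1-\sum_{r\ge1}a_rt^r$ has $a_r>0$, and
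letting $t\uparrow1$ shows $\sum_r a_r=1$.
Its partial sums $q_s$ satisfy $1-t-q_s^2=(q+q_s)(q-q_s)$, whence
$\|1-t-q_s^2\|\le4\sum_{r>s}a_r\to0$.
Thus $1\pm x_i$ are limits of squares.
As the norm is submultiplicative, so is every positive multiple of a product
of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
For $c>0$ and $\xi\in\R^d$ put
\[
  F_{c,\xi}=F+\Big(c|x-\xi|^2-\frac1c\Big)I ,\qquad
  U_c=\{\xi\in\R^d\mid F_{c,\xi}\in\inter\qm\} .
\]
The sets $U_c$ are open, since $F_{c,\xi}$ depends continuously on $\xi$.
They grow with $c$ by~\eqref{eq:absorb}, since increasing $c$ adds a sum of
squares to $F_{c,\xi}$.

\emph{Completing the square.}
Fix $\xi\in[-1,1]^d$ and choose $P\in\qm$ with $C:=F(\xi)-P(\xi)\succ0$.
Expanding around $\xi$, write $F-P=C+2\sum_i(x_i-\xi_i)H_i$ with
$H_i\in\sym^l[x]$.
Then
\begin{equation}\label{eq:square}
  F_{c,\xi}=P+\frac1c\sum_{i=1}^d\big(H_i+c(x_i-\xi_i)I\big)^2
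  +\Big[C-\frac1c\Big(I+\sum_{i=1}^dH_i^2\Big)\Big] .
\end{equation}
The first two summands lie in $\qm$.
As $c\to\infty$, the bracket tends to $C$, which lies in $\inter\qm$ by
Lemma~\ref{lem:interior}.
So $\xi\in U_c$ for large $c$, by~\eqref{eq:absorb}.
By compactness we can now fix one $c$ with $[-1,1]^d\subseteq U_c$.

\emph{Averaging.}
For every $n$, Lemma~\ref{lem:bernstein}\,(1) gives
\begin{equation}\label{eq:average}
  F=\sum_{\xi\in\Gamma_n}b_\xi F_{c,\xi}
  +\Big[\frac1c\,I-\frac cn\,(d-|x|^2)I\Big] .
\end{equation}
Each $b_\xi F_{c,\xi}$ lies in $\cl\qm$ by Lemma~\ref{lem:bernstein}\,(2),
because $p^2F_{c,\xi}\in\qm$ for all $p\in\R[x]$.
As $n\to\infty$, the bracket tends to $\frac1cI\in\inter\qm$.
Taking $n$ large, we get $F\in\qm$ from~\eqref{eq:absorb}.
\end{proof}

\section{Sum of Squares Certificates on Projected Spectrahedra}
\label{sec:proj}

\subsection{Kellner's Positivstellensatz}

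\begin{thm}[{\cite[Theorem~5.7]{Ke}}]\label{thm:main}
Suppose that the linear pencil $A(x,y)\in\sym^k[x,y]$ is strictly feasible and
that $\pisa$ is bounded.
Then, for every $l\ge1$, the module $\qm^l(\pi A)$ is Archimedean, and each
$F\in\sym^l[x]$ with $F\succ0$ on $\cl\pisa$ belongs to it.
\end{thm}

The pencil enters only through the following instance of semidefinite duality.
The proofs in~\cite{GN,Ke} begin with the same fact;
see~\cite[Proposition~3.1]{GN}, where it is attributed to Nemirovski.

\begin{lemma}\label{lem:affine}
If $A(x,y)$ is strictly feasible and $h\in\R[x]$ is affine and nonnegative on
$\pisa$, then $hI\in\qm^l(\pi A)$.
\end{lemma}

\begin{proof}
In $\sym^k\times\R$, the affine subspace
$L=\{(A(x,y),-h(x))\mid (x,y)\in\R^{d+m}\}$ misses the convex cone
$O=\{(X,s)\mid X\succ0,\ s>0\}$.
Separating them gives a nonzero functional
$(X,s)\mapsto\langle Z,X\rangle+\lambda s$ that is nonnegative on $O$ and
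nonpositive on $L$.
The first property forces $Z\succeq0$ and $\lambda\ge0$.
By the second, the functional equals a constant $-z\le0$ on $L$, that is,
\[
  \lambda h(x)=z+\langle Z,A(x,y)\rangle\qquad\text{for all }x,y .
\]
If $\lambda=0$, then $Z\neq0$, and the right-hand side is positive at a point
with $A(x,y)\succ0$, a contradiction.
So we may assume $\lambda=1$.
Comparing the coefficients of $y_j$ gives $\langle Z,A'_j\rangle=0$.
By~\eqref{eq:kron}, the matrices $S_0=zI$ and $S=I\otimes Z$ represent $hI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\qm=\qm^l(\pi A)$ and $K=\cl\pisa$.
The statement is invariant under substituting $Rx$ for $x$ with $R>0$, so
assume $K\subseteq[-1,1]^d$.
Lemma~\ref{lem:affine} gives $(1\pm x_i)I\in\qm$.
By the familiar identity
\[
  2(1-x_i^2)=(1+x_i)^2(1-x_i)+(1-x_i)^2(1+x_i)
\]
we have $(1-x_i^2)I\in\qm$.
Summing over $i$ shows that $\qm$ is Archimedean.

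It remains to find, for each $\xi\in[-1,1]^d$, an element $P$ as in
Theorem~\ref{thm:pointwise}.
For $\xi\in K$ take $P=0$.
For $\xi\notin K$, since $K$ is closed and convex, there is an affine $h$ with
$h\ge0$ on $K$ and $h(\xi)<0$.
For large $\lambda>0$ the matrix $P=\lambda hI$ satisfies
$F(\xi)\succ P(\xi)$, and $P\in\qm$ by Lemma~\ref{lem:affine}.
Hence $F\in\qm$.
\end{proof}

\subsection{Consequences and an Example}

We first recover the convergence of the containment hierarchy
of~\cite[Section~5.2]{Ke}.

\begin{cor}
Let $A(x,y)$ be as in Theorem~\ref{thm:main} and let $B(x)\in\sym^l[x]$ be a
linear pencil.
The inclusion $\pisa\subseteq S_B$ holds exactly when
$B+\varepsilon I\in\qm^l(\pi A)$ for every $\varepsilon>0$.
\end{cor}

\begin{proof}
If $\pisa\subseteq S_B$, then $B+\varepsilon I\succ0$ on $\cl\pisa$, and
Theorem~\ref{thm:main} applies.
For the converse, let $S$ be as in the definition of $\qm^l(\pi A)$, let
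$(x,y)\in S_A$ and let $w\in\R^l$.
Then
\[
  w^T\langle S(x),A(x,0)\rangle_l\,w
  =\langle S(x),ww^T\otimes A(x,y)\rangle\ge0 .
\]
So the elements of $\qm^l(\pi A)$ are positive semidefinite on $\pisa$.
Now let $\varepsilon\to0$.
\end{proof}

The theorem on which the proof in~\cite{Ke} relies is another case of the
criterion.
For $l=1$ and diagonal $G$ it is Putinar's theorem~\cite{Pu}.

\begin{cor}[{\cite[Corollary~1]{SH}}]\label{cor:hs}
Let $G\in\sym^k[x]$ be such that $\qm^l(G)$ is Archimedean.
If $F\in\sym^l[x]$ is positive definite wherever $G\succeq0$, then
$F\in\qm^l(G)$.
\end{cor}

\begin{proof}
After rescaling $x$, the module contains $(1-|x|^2)I$ and hence each
$(1-x_i^2)I$.
Apply Theorem~\ref{thm:pointwise}.
If $G(\xi)\succeq0$, take $P=0$.
Otherwise choose $v\in\R^k$ with $v^TG(\xi)v<0$ and take
$P=\langle I\otimes\lambda vv^T,G\rangle_l=\lambda(v^TGv)I$ with $\lambda>0$
large.
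\end{proof}

Strict feasibility was used only in Lemma~\ref{lem:affine}.
If $A$ is diagonal and $S_A\ne\emptyset$, the conclusion of that lemma holds
by the affine Farkas lemma: an affine function that is nonnegative on a
nonempty polyhedron is a nonnegative combination of $1$ and the defining
affine functions~\cite[Corollary~7.1h]{Sch}.
Our proof therefore also covers bounded projections of nonempty polyhedra,
which for $l=1$ is~\cite[Proposition~5.11]{Ke}.
For general pencils, feasibility alone is not enough.

\begin{example}
Let $d=m=1$ and
\[
  A(x,y)=\begin{bmatrix}0&x\\x&y\end{bmatrix},
\]
so that $\pisa=\{0\}$.
For $S\in\Sigma^2[x]$, the condition $\langle S,A'_1\rangle=0$ says
$S_{22}=0$, which forces $S_{12}=0$.
Hence $\qm^1(\pi A)=\Sigma^1[x]$.
This module is not Archimedean, and it does not contain $1+x$, although $1+x$
is positive on $\pisa$.
\end{example}

\end{document}
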